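# Tight Overparameterization Bounds for Max-Norm Regularized and Projection-Free Neural Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide a two-layer ReLU network must be for the Neural TD algorithms of Cayci, Satpathi, He and Srikant to reach error $\epsilon$. For max-norm radius $R$, discount factor $\gamma$ and value functions of norm $\bar\nu$, the worst-case width is
$$\widetilde\Theta\Big(\min\Big\{\frac{R^4}{(1-\gamma)\epsilon^2},\ \frac{\bar\nu^8}{(1-\gamma)^3\epsilon^6}\Big\}\Big),$$
where $R=\infty$ is the projection-free algorithm. The upper bound is dimension-free and halves the known exponents of the horizon. The lower bound holds for every constant step-size $\alpha\le1$ and at every iterate, even for a linear value function. It is based on an example in which bootstrapping turns a transient error into a self-sustaining one.

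## I. Introduction

Temporal difference (TD) learning with neural networks is a basic component of deep reinforcement learning. Cayci, Satpathi, He and Srikant [1] analyzed it for value functions in a neural tangent kernel (NTK) class. They showed that width $\widetilde O(\epsilon^{-6})$ suffices without projection, and that $\widetilde O(\epsilon^{-2})$ suffices if each neuron is confined to a small ball around its initialization. They concluded that this max-norm regularization greatly improves TD learning.

That conclusion compares two upper bounds. The gap might disappear under a better analysis, step-size or stopping rule. The same doubt applies to the fourth power of the radius and the high powers of the horizon $1/(1-\gamma)$ in their bounds. We show that the horizon exponents can be halved, and that after this no exponent can be improved.

### A. Main Contributions

- **Improved upper bound:** One argument covers all radii $R\in[\bar\nu,\infty]$. It improves the widths in [1] by factors of $1/(1-\gamma)$ and $1/(1-\gamma)^3$, and removes their dependence on the dimension.

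- **A three-state lower bound:** Below width $c\bar\nu^4/((1-\gamma)\epsilon^2)$, max-norm regularized Neural TD can stall at half of a *constant* value function. This matches the upper bound at $R=\bar\nu$ up to a constant factor.

- **A lower bound for larger radii and all stopping times:** We match the upper bound up to logarithmic factors for larger radii, including $R=\infty$. The advantage of max-norm regularization is therefore real, and no stopping rule can replace it.

### B. Comparison with Previous Results

| Algorithm | Width in [1] | This paper (upper and lower bound) |
|---|---|---|
| Max-norm, radius $R$ | $\dfrac{R^4}{(1-\gamma)^2\epsilon^2}$ | $\min\Big\{\dfrac{R^4}{(1-\gamma)\epsilon^2},\dfrac{\bar\nu^8}{(1-\gamma)^3\epsilon^6}\Big\}$ |
| Projection-free | $\dfrac{\bar\nu^8}{(1-\gamma)^6\epsilon^6}$ | $\dfrac{\bar\nu^8}{(1-\gamma)^3\epsilon^6}$ |

*Table I. Logarithmic factors, and the dimension-dependent terms of [1], are omitted.*

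Upper bounds for Neural TD with $\ell_2$-projection appear in [2], [3] for ReLU networks and in [4], [5] for smooth activations. Regularized mean-field TD is analyzed in [6]. We know of no published matching lower bound on the width in the setting of [1].

The closest negative results concern other models. The divergent example of [7] uses a specially designed approximator. The approximation factor $(1-\gamma)^{-1/2}$ of [7] is shown to be sharp in [8], where the adversary chooses the linear features. Our examples must be fixed before the random features are drawn. The width lower bounds in [9], [10] limit the NTK analysis of classification, but do not show that training fails. The tight lazy-training bounds of [11] concern gradient flow on smooth models.

Our upper bound follows the drift analysis of [1], whose reference point comes from [9]. We combine it with a Dirichlet-form identity as in [12], a truncation as in [13], and a total-variance bound in the spirit of [14]. Both lower bounds use nearly collinear states of different lengths, a device that goes back to [15].

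### C. Notation

We write $\eta=m^{-1/2}$, $\kappa=\sqrt{1-\gamma}$ and $\|f\|_\pi^2=\int f^2d\pi$. The expectation $\mathbb E_t$ is conditional on the initialization and the samples before time $t$. The constants $c,C$ and those in $O(\cdot)$ are absolute.

## II. System Model

We consider a Markov reward process (MRP) on $\mathcal X\subset\mathbb R^d$ with transition kernel $P$, stationary distribution $\pi$ and reward $r:\mathcal X\to[0,1]$. Its value function solves $V=r+\gamma PV$. The samples $(x_t,x_t')$ are i.i.d., with $x_t\sim\pi$ and $x_t'\sim P(x_t,\cdot)$. We use the two assumptions of [1], with $\bar\nu\ge1$.

**Assumption 1.** $\|x\|_2\le1$ on $\mathcal X$.

**Assumption 2.** There is $v:\mathbb R^d\to\mathbb R^d$ with $\sup_w\|v(w)\|_2\le\bar\nu$ such that $V(x)=\mathbb E[v(w)^\top x\,\mathbb 1\{w^\top x\ge0\}]$ on $\mathcal X$, where $w\sim\mathcal N(0,I_d)$.

In [1], the chain is also ergodic, and the states carry a constant bias coordinate. Our upper bound needs neither convention. Appendix D adds both to our examples.

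The network is
$$Q(x;W)=\eta\sum_{i=1}^ma_i\max\{W_i^\top x,0\}.$$
For $i\le m/2$, the weights $W_i(0)=W_{i+m/2}(0)\sim\mathcal N(0,I_d)$ and the uniform signs $a_i=-a_{i+m/2}$ are drawn independently. Thus $Q(\cdot\,;W(0))=0$. Neuron $i$ is *active* at $x$ if $W_i^\top x\ge0$, and it is *positive* or *negative* according to $a_i$.

## III. Neural Temporal Difference Learning Algorithms

Let $Q_t=Q(\cdot\,;W(t))$ and $\Delta_t=r(x_t)+\gamma Q_t(x_t')-Q_t(x_t)$. The algorithm NTD($R$) computes
$$W(t+1/2)=W(t)+\alpha\Delta_t\nabla_WQ_t(x_t),$$
and then projects each $W_i(t+1/2)$ onto the ball of radius $\eta R$ around $W_i(0)$. Its output is $\overline Q_T=Q(\cdot\,;\frac1T\sum_{t<T}W(t))$. Finite $R$ gives the max-norm algorithm MN-NTD of [1], and $R=\infty$ gives the projection-free algorithm PF-NTD.

## IV. Main Results

For $R\in[\bar\nu,\infty]$, define
$$\lambda=\min\{R,\bar\nu^{2/3}m^{1/6}\},\qquad \epsilon_*=\frac{\lambda^2}{\sqrt{(1-\gamma)m}}.$$
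Solving $\epsilon_*=\epsilon$ for $m$ gives the widths in Table I. If $\epsilon_*\le1$, then $\bar\nu\le\lambda\le m^{1/4}$.

### A. Upper Bound

**Theorem 1.** For each $\delta\in(0,1)$ there is $C_\delta\ge1$ with the following property. Let Assumptions 1–2 hold, $R\in[\bar\nu,\infty]$ and $C_\delta\epsilon_*\le\epsilon\le1/2$. Run NTD($R$) with
$$\alpha=\frac{\epsilon^2}{\bar\nu^2},\qquad T=\Big\lceil\frac{\bar\nu^4}{(1-\gamma)\epsilon^4}\Big\rceil .$$
Then $\mathbb E[\|\overline Q_T-V\|_\pi\mathbb 1_{\mathcal E}]\le4\epsilon$ for an event $\mathcal E$ of probability at least $1-\delta$.

The proof is in Appendix B.

### B. Lower Bounds

**Theorem 2.** There are absolute constants $c,m_0>0$ with the following property. For $\gamma\in[1/2,1)$, $\bar\nu\ge1$ and $0<\epsilon\le c$, there is a three-state MRP in $\mathbb R^2$ that satisfies Assumptions 1–2 and has $V\equiv\epsilon$, such that whenever
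$$m_0\le m\le\frac{c\,\bar\nu^4}{(1-\gamma)\epsilon^2},\qquad \bar\nu\le R\le\sqrt m,\qquad\alpha\log(2T)\le c,$$
with probability at least $0.9$ all of $Q_0,\dots,Q_T,\overline Q_T$ have error at least $\epsilon/3$ in $\|\cdot\|_\pi$.

The proof is in Appendix C. Our main result shows that the error grows with the radius as Theorem 1 allows.

**Theorem 3.** Let $\gamma\in[1/2,1)$, $1\le\bar\nu\le R\le\infty$, $\alpha\in(0,1]$ and $T\ge1$. Put $L=\lceil C_0\log(mT)\rceil$ for a large absolute constant $C_0$. Assume $m\ge L^{60}$, $\epsilon_*\le\sqrt{1-\gamma}$, and one of the following:

(i) $R\le\sqrt m/4$;

(ii) $R^2\ge\alpha T$, which includes $R=\infty$.

Then there is an MRP that satisfies Assumptions 1–2 and has a linear value function, such that with probability at least $1-1/m$,
$$\min\Big\{\min_{t\le T}\|Q_t-V\|_\pi,\ \|\overline Q_T-V\|_\pi\Big\}\ge L^{-57}\epsilon_*.$$
The MRP has $O(d)$ states, with $d=L+4$ in case (i) and $d\le L+5+\alpha T\bar\nu^2/m$ in case (ii).

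### C. Remarks

*Choice of radius:* The required width grows as $R^4$ until $R\approx\bar\nu^2/(\epsilon\sqrt{1-\gamma})$, where it reaches the projection-free value. Case (i) contains every radius covered by [1], whose width condition forces $R=O(m^{1/4})$.

*Early stopping:* Theorem 3 bounds all iterates simultaneously. It therefore applies even to a stopping rule that knows $V$.

*The cost of nonlinearity:* For the linearized network, the proof of Theorem 1 gives width $O(\bar\nu^2/((1-\gamma)\epsilon^2))$ at every radius. By Theorem 1, the actual network attains this width if the rewards are divided by $\bar\nu$ and $R=1$. By Theorem 2, this normalization saves a factor of order $\bar\nu^2$.

*Scope:* The bounds concern constant step-sizes and the worst case over dimensions. For PF-NTD, our example has logarithmic dimension when $\alpha T\le m/\bar\nu^2$, and longer runs need more dimensions. Radii with $\sqrt m/4<R<\sqrt{\alpha T}$ are not covered by Theorem 3. We have not optimized the powers of $L$.

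## V. Analysis of the Lower Bound

In this section we prove Theorem 3. Set $\Lambda=L^{-22}\lambda$, $h=\eta\Lambda$, and
$$(h_1,h_2,h_3)=(L^{-8},L^{-2},1)\,h,\qquad(\rho_1,\rho_2,\rho_3)=(L^{-7},L^{-10},L^{-15}),$$
$$y=\rho_2h_2\Lambda,\qquad\bar y=L^{10}y,\qquad\varrho=L^{-9}\sqrt h,\qquad N=\bar y/\varrho,\qquad n=12/(\alpha\varrho^2).$$
Let $D=L$ in case (i) and $D=L+\lceil\alpha Th^3\rceil$ in case (ii). The hypotheses and $\lambda^3\le\bar\nu^2\sqrt m$ give
$$\begin{gathered}y=L^{-56}\kappa\epsilon_*,\qquad L^8/m\le h\le\min\{L^{-37},\kappa^2\},\qquad h^3\le\bar\nu^2/m,\\ N\le\min\{\Lambda,\bar\nu/3\},\qquad \Lambda\sqrt D\le L^{-21}R,\qquad n\ge L^{55}.\end{gathered}\tag{1}$$

**The MRP.** In $\mathbb R^{D+4}$, take unit vectors $e_0,\dots,e_D,u_1,u_2,u_3$ that are mutually orthogonal, except that $u_1^\top u_2=1/4$. For $k=1,2,3$, *shell $k$* consists of the states
$$x_{k,z}=\rho_k(e_0+h_kz),\qquad z\in\{\pm e_1,\dots,\pm e_D\}.$$
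In the table below, the listed successors are equally likely, and $z$ is uniform whenever a shell is entered.

| State | Representation | Successors |
|---|---|---|
| origin | $0$ | hub, shell 1, shell 3, $\mathsf G$ |
| hub | $e_0/2$ | origin |
| shells 1 and 3 | $x_{1,z},\ x_{3,z}$ | shell 2, $\mathsf B$, origin |
| shell 2 | $x_{2,z}$ | origin |
| $\mathsf A$ | $\varrho u_1/\kappa$ | $\mathsf A$ |
| $\mathsf B$ | $\varrho u_2$ | origin |
| $\mathsf G$ | $\varrho u_3$ | shell 2, $\mathsf B$, origin |
| $\mathsf F$ | $\varrho u_3/\kappa$ | $\mathsf F$ |

Let $\pi$ give mass $1/3$ to the origin, and mass $1/12$ to each shell and each remaining state. This distribution is stationary.

The only nonzero reward is $r(\mathsf A)=\kappa\bar y$. Hence $V(\mathsf A)=\varrho N/\kappa$, and $V=0$ elsewhere. Take $v\in\operatorname{span}(u_1,u_2)$ with $v^\top u_1=2N$ and $v^\top u_2=0$. Then $V(x)=v^\top x/2$ on $\mathcal X$ and $\|v\|_2\le3N\le\bar\nu$. So Assumption 2 holds with this constant $v$.

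Shells 1 and 3 and the state $\mathsf G$ have the same mean bootstrap target,
$$Y_t=\tfrac\gamma3\big(Q_t(\mathsf B)+\operatorname{avg}_zQ_t(x_{2,z})\big),$$
whose correct value is zero.

**Proof outline:**

1. We show that most neurons behave linearly, and that fitting $\mathsf A$ raises $Q_t(\mathsf B)$ temporarily.
2. This transient draws many positive neurons to the hyperplane $e_0^\perp$, which raises the predictions on shell 2. Those predictions keep $Y_t$ positive, and $Y_t$ in turn holds the neurons in place.
3. The state $\mathsf G$ passes the error $Y_t$ to $\mathsf F$, where it is magnified by $1/\kappa$.

"With high probability" will mean with probability at least $1-Ce^{-cL}$. We use polynomially many such events in $mT$. For large $C_0$, they all hold with probability at least $1-1/m$.

### A. Step 1: A priori bounds

Let $b_i=W_i^\top e_0$ and $g_i=(W_i^\top e_j)_{j=1}^D$. Let $\mathcal I=\{i:|b_i(0)|\le2Lh\}$, and let $\mu$ be the fraction of neurons with $b_i(0)>2Lh$. Gaussian and Chernoff bounds give the following with high probability.

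- Every $g_i(0)$ has $\|g_i(0)\|_\infty\le L-1$ and $\|g_i(0)\|_1\le2D$. At least half of its entries have modulus at least $1/2$.
- For $u\in\{e_0,u_1,u_2,u_3\}$ and $\ell\in\{h/\sqrt L,h/16,2Lh\}$, between $m\ell/2$ and $m\ell$ neurons have $|W_i(0)^\top u|\le\ell$. Also $\mu\in[1/4,3/4]$.
- Each $\nabla_WQ_0(u_j)^\top\nabla_WQ_0(u_l)$ is within $L^{-12}$ of its mean $K_{jl}$. Here $K_{jj}=1/2$, $K_{12}\in(1/16,1/8)$ and $K_{13}=K_{23}=0$.
- The hub occurs among any $L$ consecutive samples $x_t$.

Define $Z_t\in\mathbb R$, $\theta_t\in\mathbb R^D$ and $q_t\in\mathbb R^3$ by
$$\alpha\sum_{s<t}\Delta_sx_s=Z_te_0+\sum_j\theta_{t,j}e_j+\sum_jq_{t,j}u_j.$$

**Definition 1.** Let $\tau$ be the first time at which one of the following bounds fails:
$$\begin{gathered}|Z_t|\le L^3\Lambda h,\qquad|Q_t(e_0)|\le L\Lambda h_1,\qquad\|\theta_t\|_\infty\le10L^2\Lambda,\\ \|q_t\|_\infty\le3N,\qquad\max_i\|g_i(t)-g_i(0)\|_\infty\le1/4.\end{gathered}$$

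All martingales below are stopped at $\tau$.

**Lemma 1.** Let $t<\tau$. Up to time $t+1$, the projection moves no neuron outside $\mathcal I$, every neuron has $|b_i-b_i(0)|\le3Lh$, and $Q(e_0)=\mu Z+O(L^2\Lambda h)$. Moreover,
$$|Q_t(e_0+h_kz)-Q_t(e_0)-\mu h_k\theta_t^\top z|\le2L^2\Lambda h_k,\tag{2}$$
$$Q_t(u_j)=(Kq_t)_j+O(L^{-12}N),\tag{3}$$
$$Q_t(x_{2,z})=O(L^2y),\qquad Q_t(x_{1,z}),\,Q_t(x_{3,z})=O(y/L),\qquad|Y_t|\le\bar y.\tag{4}$$
Finally, $|\Delta_t|\|x_t\|_2$ is $O(\rho_k\bar y)$ on shell $k$, is $O(\varrho\bar y)$ on $\mathsf A,\mathsf B,\mathsf F,\mathsf G$, and is at most $L^2\rho_1\bar y$ everywhere.

*Proof.* Consider first the times up to $t$. A neuron is active on the hub and all shells if $b_i>Lh$, and inactive on all of them if $b_i<-Lh$. Claim 1 in Appendix A gives $|b_i-b_i(0)|\le2Lh+4L^3h^2$.

Write the displacement of a neuron within $\operatorname{span}(u_1,u_2,u_3)$ as $\sum_jc_ju_j$, and let $c_{\max}$ be the largest $|c_j|$ so far. Since $u_1^\top u_2=1/4$, Claim 1 applies to each $c_j$ with $M=c_{\max}/2$ and $B=3\eta N$. Hence $c_{\max}\le24\eta N$.

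Let $i\notin\mathcal I$. If $b_i(0)<0$, then $(b_i,g_i)$ never moves. If $b_i(0)>0$, its displacement is $a_i\eta(Z,\theta)$ until it is first projected. By (1), the total displacement is at most
$$\eta\big(L^3\Lambda h+10L^2\Lambda\sqrt D+72N\big)\le\eta R/2,$$
so no such projection occurs.

The initial contributions of paired neurons cancel, and $\eta|\mathcal I|\le2L\Lambda$. This gives the formula for $Q(e_0)$ and (2).

All but a fraction $8Lh$ of the neurons lie outside $\mathcal I$ and have $|W_i(0)^\top u_j|>2Lh$ for every $j$. These neurons keep their activations at the $u_j$. The others contribute $O(LhN)$, which gives (3).

Now (4) follows from (2), (3) and $\rho_1h_1=\rho_3h_3=L^{-3}\rho_2h_2$. The bounds on $\Delta_t$ follow from the table, using $L\Lambda h_1=L^2\rho_1\bar y$ at the hub. They show that step $t$ changes $Z$ by at most $\Lambda h$ and moves each neuron by at most $h^2$. The first assertions therefore extend to time $t+1$. ∎

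**Lemma 2.** With high probability, $\tau>T$. Moreover, with $k_\pm=\frac12\pm K_{12}$, the following hold for all $t\le T$ up to additive errors $O(y/L^2)$:
$$\kappa(V-Q_t)(\mathsf A)=\tfrac{\bar y}2\big(e^{-k_-t/n}+e^{-k_+t/n}\big),\qquad Q_t(\mathsf B)=\tfrac{\bar y}2\big(e^{-k_-t/n}-e^{-k_+t/n}\big),\tag{5}$$
$$\kappa Q_t(\mathsf F)=\frac1{2n}\sum_{s<t}(1-1/n)^{t-1-s}Y_s.\tag{6}$$

*Proof.* We verify every bound in Definition 1 for $t\le\min\{\tau,T\}$.

**Bounding $Q_t(e_0)$ and $Z_t$:** Suppose that the hub is sampled. Before projection, each neuron's contribution to $Q(e_0)$ changes by $-\alpha Q_t(e_0)/(4m)$ times a number in $[0,1]$. This number is $1$ for at least $\mu m$ neurons. The projection acts only on $\mathcal I$, and moves a neuron by no more than its step. So $|Q(e_0)|$ is multiplied by at most $1-\alpha/20$.

Any other sample changes $Q(e_0)$ by $O(\alpha\rho_1\bar y)$. The hub occurs at least once every $L$ steps, so $|Q_t(e_0)|=O(L\rho_1\bar y)=O(\Lambda h_1)$. Lemma 1 then gives $Z_t=O(L^2\Lambda h)$.

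**Bounding $\theta_t$:** Let $S=\sum_k(\rho_kh_k)^2$. The bootstrap targets cancel between $z=e_j$ and $z=-e_j$. Hence (2) gives
$$\mathbb E_t[\theta_{t+1,j}-\theta_{t,j}]=-\frac{\alpha S}{12D}(\mu\theta_{t,j}+\zeta_{t,j}),\qquad|\zeta_{t,j}|\le2L^2\Lambda.$$
The increment is $O(\alpha\bar y\sqrt S)$, and it is nonzero with probability at most $1/D$. Claim 2 gives $|\theta_{t,j}|\le8L^2\Lambda+O(L\bar y)\le10L^2\Lambda$.

**Bounding $q_t$:** The increments of $q_t$ are $O(N/n)$, and
$$\mathbb E_t[q_{t+1}-q_t]=\tfrac1n\big(N-Q_t(u_1),\ -Q_t(u_2),\ Y_t/\varrho-2Q_t(u_3)\big).$$
Substitute (3), and apply Claim 2 to $q_{t,1}\pm q_{t,2}$ and to $q_{t,3}$. Up to $O(L^{-12}N)$,
$$k_\pm(q_{t,1}\pm q_{t,2})=N(1-e^{-k_\pm t/n}),\qquad q_{t,3}=\frac1{n\varrho}\sum_{s<t}(1-1/n)^{t-1-s}Y_s.$$
Since $k_\pm\ge3/8$ and $|Y_s|\le\varrho N$, we get $\|q_t\|_\infty\le3N$.

**Bounding $g_i$:** In case (i), the projection enforces the bound. In case (ii), with high probability at most $T/D+L$ samples have $z=\pm e_j$. Each moves $g_{ij}$ by $O(\eta\alpha\bar yh)=O(\alpha h^3/L^2)$, and projection only shrinks displacements. The total is $O(L^{-2})$.

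Thus $\tau>T$. Equations (5) and (6) follow from (3) and the formulas for $q_t$. ∎

### B. Step 2: The error sustains itself

Let $t_0=\lceil n/L^2\rceil$, $t_1=\lceil n\rceil$, $c_1=10^{-4}$ and $\beta=h_1/100$. All times below are at most $T$. By (4) and (5),
$$Y_t\ge c\,\bar y\,t/n\ge cL^8y\qquad\text{for }t_0\le t\le t_1.\tag{7}$$

**Definition 2.** Neuron $i$ is *driven* at time $t$ if one of the following holds:

- (a) $t_0\le t\le t_1$ and $|b_i(t)|<h/4$;
- (b) $Y_t\ge c_1y$ and $|b_i(t)|<h_1/4$;
- (c) $Y_t\ge c_1y$ and $h/L<|b_i(t)|<h/4$.

The next lemma says that driven positive neurons move towards $e_0^\perp$, and driven negative neurons move away from it.

**Lemma 3 (Drift Bound).** With high probability, the following holds for all $i$ and $s<t$. If neuron $i$ is driven and $|b_i|>\beta$ throughout $[s,t)$, then
$$a_i\big(|b_i(t)|-|b_i(s)|\big)\le\beta-\frac{\eta\alpha\rho_3}{400}\sum_{s\le t'<t}Y_{t'}.\tag{8}$$

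*Proof.* Let $J_{i,t}=Z_{t+1}-Z_t$ if neuron $i$ has different activations at $x_t$ and at the hub, and let $J_{i,t}=0$ otherwise. For $b_i(t)\ne0$,
$$b_i(t+1)-b_i(t)=a_i\eta\big[\mathbb 1\{b_i(t)>0\}(Z_{t+1}-Z_t)-\operatorname{sgn}(b_i(t))J_{i,t}\big]+O(\eta\alpha\rho_3y/L).\tag{9}$$
The last term is the effect of the projection. Indeed, the projection shrinks the displacement by a fraction at most $\alpha|\Delta_t|\|x_t\|_2/R\le\alpha L^{20}\rho_3y/R$, and the $e_0$-component of the displacement is at most $4Lh\le4L^{-21}\eta R$.

Let $p_k$ be the fraction of shell $k$ on which the activation of neuron $i$ differs from its activation at the hub. At least half of the entries of $g_i(t)$ have modulus at least $1/4$, and none exceeds $L$. Hence $p_k\ge1/4$ if $|b_i|<h_k/4$, and $p_k=0$ if $|b_i|>Lh_k$. When $Y_t\ge c_1y$, (4) gives
$$\mathbb E_tJ_{i,t}\ge\frac\alpha{12}\Big[\frac{Y_t}2(\rho_1p_1+\rho_3p_3)-CL^2\rho_2y\,p_2\Big].$$
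We compare the two terms in each case of Definition 2.

- In (a), $p_3\ge1/4$ and $L^2\rho_2=L^7\rho_3$, so the first term dominates by (7).
- In (b), $p_1\ge1/4$ and $L^2\rho_2=\rho_1/L$, so it dominates again.
- In (c), $p_3\ge1/4$ and $p_2=0$.

In every case, $\mathbb E_tJ_{i,t}\ge\alpha\rho_3Y_t/192$.

Since $J_{i,t}=O(\alpha\rho_1\bar y)$, Azuma's inequality bounds the sum of the centered terms over $[s,t)$ by
$$O\big(\alpha\rho_1\bar y\sqrt{L(t-s)}\big)\le(t-s)\alpha\rho_3y/L+O(L^{11}\Lambda h).$$
Steps are shorter than $\beta$, so $b_i$ keeps its sign on $[s,t]$. The terms $Z_{t+1}-Z_t$ in (9) therefore telescope, to at most $2L^3\Lambda h$ in modulus.

Now sum (9). The errors proportional to $t-s$ use up less than half of the drift. The remaining errors total $O(L^{11}h^2)\le\beta$. ∎

Lemma 3 yields a *barrier property*. Let $\ell\ge\beta$, and suppose that during some period a neuron is driven whenever $|b_i|\in(\ell,\ell+3\beta)$. Then, during that period, $|b_i|$ cannot cross this interval upwards if $a_i=1$, or downwards if $a_i=-1$. Indeed, the step that enters the interval covers at most $\beta$, and by (8) the rest of the crossing covers at most another $\beta$.

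**Lemma 4.** On the events above, $Y_t\ge c_1y$ for all $t\in[t_0,T]$.

*Proof.* Suppose that the bound first fails at $t_*$. By (7), $t_*>t_1$.

**Before $t_0$:** While $|b_i|>h/L$, only shell 3 contributes to $J_{i,t}$, so $J_{i,t}=O(\alpha\rho_3\bar y)$. Our parameters satisfy
$$\eta\alpha\rho_3\bar y\,n=12Lh.\tag{10}$$
By (9), $\max\{|b_i|,h/L\}$ therefore varies by $O(h/L)$ over $[0,t_0]$.

**Negative neurons:** If $a_i=-1$ and $|b_i(0)|>h/\sqrt L$, then $|b_i(t_0)|\ge2h/L$. The barrier at $\ell=h/L$ gives $|b_i(t_*)|>h/L$. There are at most $mh/\sqrt L$ other negative neurons.

**Positive neurons:** At least $mh/64$ neurons have $a_i=1$ and $|b_i(0)|\le h/16$. Each has $|b_i(t_0)|\le h/8$, and the barrier at $\ell=h/8$ keeps it driven until $t_1$.

If such a neuron had $|b_i|>\beta$ throughout $[t_0,t_1)$, then (7), (8) and (10) would give $|b_i(t_1)|\le h/8+\beta-cLh<0$. So it reaches $|b_i|\le\beta$. The barrier at $\ell=\beta$ then gives $|b_i(t_*)|<4\beta$.

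**The prediction on shell 2:** Pairing $z$ with $-z$ gives
$$\operatorname{avg}_zQ(e_0+h_2z)-Q(e_0)=\eta\sum_ia_i\cdot\frac1{2D}\sum_j\big(h_2|g_{ij}|-|b_i|\big)_+.$$
The coefficient of $a_i$ lies in $[0,2h_2]$. At time $t_*$, it is at least $h_2/20$ for the positive neurons above, and it vanishes when $|b_i|>h/L$. Hence
$$\operatorname{avg}_zQ_{t_*}(x_{2,z})\ge y\Big(\frac1{1280}-\frac2{\sqrt L}-L^{-5}\Big)\ge\frac y{1300}.$$
By (5), $Q_{t_*}(\mathsf B)\ge-O(y/L^2)$. Since $\gamma\ge1/2$, we obtain $Y_{t_*}>c_1y$, a contradiction. ∎

### C. Step 3: Error bound

By (4), (5) and Lemma 4,
$$Y_s\ge c_1y-CL^2y\,\mathbb 1\{s<t_0\}.$$
Since $t_0\le2n/L^2$, (6) gives
$$\kappa Q_t(\mathsf F)\ge c_1y/2-O(ye^{-t/n})-O(y/L^2).$$
By (5), $\kappa(V-Q_t)(\mathsf A)\ge\frac12L^{10}ye^{-t/n}-O(y/L^2)$. Adding the two bounds and using $V(\mathsf F)=0$,
$$(V-Q_t)(\mathsf A)+(Q_t-V)(\mathsf F)\ge\frac{c_1y}{3\kappa}\qquad\text{for all }t\le T.\tag{11}$$

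The proof of (3) also applies to the averaged weights, with $q_t$ replaced by its average. So (11) holds for $\overline Q_T$, with $4$ in place of $3$. For any function $Q$, the left side of (11) is at most $\sqrt{24}\,\|Q-V\|_\pi$. Since $y/\kappa=L^{-56}\epsilon_*$, Theorem 3 follows. ∎

## VI. Conclusion

The horizon exponents in the overparameterization bounds of [1] can be halved. The resulting bounds are tight, up to logarithmic factors, in the accuracy, the horizon, the norm and the radius. Max-norm regularization helps because it prevents the concentration of neurons that lets a bootstrapping error sustain itself. It remains open whether very long projection-free training does better in a fixed dimension, and whether restricting the states to a sphere changes the exponents.

## References

[1] S. Cayci, S. Satpathi, N. He, R. Srikant, "Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation," arXiv:2103.01391.

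[2] Q. Cai, Z. Yang, J. D. Lee, Z. Wang, "Neural temporal-difference learning converges to global optima," NeurIPS, 2019.

[3] P. Xu, Q. Gu, "A finite-time analysis of Q-learning with neural network function approximation," ICML, 2020.

[4] H. Tian, I. Ch. Paschalidis, A. Olshevsky, "On the performance of temporal difference learning with neural networks," ICLR, 2023.

[5] Z. Ke, Z. Wen, J. Zhang, "An improved finite-time analysis of temporal difference learning with deep neural networks," ICML, 2024.

[6] H. Settai, T. Kozuno, S. Ito, "On the convergence of semi-gradient TD: A mean field perspective," arXiv:2610.20014.

[7] J. N. Tsitsiklis, B. Van Roy, "An analysis of temporal-difference learning with function approximation," IEEE Trans. Automatic Control, 1997.

[8] W. Mou, A. Pananjady, M. J. Wainwright, "Optimal oracle inequalities for solving projected fixed-point equations," arXiv:2012.05299.

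[9] Z. Ji, M. Telgarsky, "Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks," ICLR, 2020.

[10] A. Munteanu, S. Omlor, Z. Song, D. P. Woodruff, "Bounding the width of neural networks via coupled initialization: A worst case analysis," ICML, 2022.

[11] E. Boix-Adserà, E. Littwin, "Tight conditions for when the NTK approximation is valid," arXiv:2305.13141.

[12] R. Liu, A. Olshevsky, "Temporal difference learning as gradient splitting," ICML, 2021.

[13] Z. Allen-Zhu, Y. Li, Z. Song, "A convergence theory for deep learning via over-parameterization," ICML, 2019.

[14] M. G. Azar, R. Munos, H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," Machine Learning, 2013.

[15] J. N. Tsitsiklis, B. Van Roy, "Feature-based methods for large scale dynamic programming," Machine Learning, 1996.

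[16] D. A. Freedman, "On tail probabilities for martingales," Annals of Probability, 1975.

## Appendix A: Auxiliary Results

**Claim 1.** Let $c_0=0$ and $c_{t+1}=\sigma_t\big(c_t+\chi_t(q_{t+1}-q_t)\big)$, where $\sigma_t\in[0,1]$, $\chi_t\in\{0,1\}$ and $|q_t|\le B$. Suppose that there are $\vartheta\in\mathbb R$ and $M\ge0$ such that, whenever $q_{t+1}\ne q_t$, we have $\chi_t=0$ if $c_t<\vartheta$ and $\chi_t=1$ if $c_t>\vartheta+M$. Then $|c_t|\le M+4B$.

*Proof.* If $\vartheta>0$, then $c_t\equiv0$. So let $\vartheta\le0$.

An excursion above $M$ begins with a step of size at most $2B$. After that step, $\chi_t=1$, and the factors $\sigma_t$ only decrease $c_t$. The remaining increments telescope to at most $2B$. Thus $c_t\le M+4B$.

For the lower bound, suppose first that $\vartheta+M<-2B$. Then $\chi_t=1$ as long as $c_t\ge-2B$. Telescoping from the last nonnegative value shows by induction that $c_t\ge-2B$ always. Otherwise $\vartheta\ge-M-2B$. The sequence cannot decrease from a value below $\vartheta$, so $c_t\ge-M-4B$. ∎

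**Claim 2.** Let $w_0=0$ and $\mathbb E_t[w_{t+1}-w_t]=p(f_t-w_t)$, where $p\in(0,1]$. Suppose that the increments are bounded by $\sigma$ and have conditional variance at most $v$. For each $t$ and $\ell>0$, with probability at least $1-2e^{-\ell}$,
$$w_t=p\sum_{s<t}(1-p)^{t-1-s}f_s+O\big(\sqrt{v\ell/p}+\sigma\ell\big).$$

*Proof.* The remainder is $\sum_{s<t}(1-p)^{t-1-s}\xi_s$, where the $\xi_s$ are the centered increments. Its terms are martingale differences bounded by $2\sigma$, with total conditional variance at most $v/p$. By Freedman's inequality [16], its modulus exceeds $a$ with probability at most $2\exp\big(-a^2/(2v/p+4\sigma a/3)\big)$. ∎

If the hypotheses hold only before a stopping time, the conclusion holds up to and including that time. To see this, set $\xi_s=0$ from that time on.

## Appendix B: Proof of Theorem 1

### A. Linearization Error

Let $\overline W_i=W_i(0)+\eta a_iv(W_i(0))$, $\omega=\eta\lambda^2=\kappa\epsilon_*$ and $B=\bar\nu(1+\sqrt{22/\delta})$. Consider any $W$ that satisfies the max-norm constraints and $\|W-W(0)\|_2\le B$. Put $\ell_i=\sqrt m\|W_i-W_i(0)\|_2$.

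Let $S_x$ be the set of neurons whose activation at $x$ differs from its initial value. For $i\in S_x$, both $|W_i^\top x|$ and $|W_i(0)^\top x|$ are at most $\eta\ell_i\|x\|_2$. Therefore
$$\Gamma(x)=\frac1m\sum_{i\in S_x}(\ell_i+\bar\nu)$$
bounds both $|(\nabla_WQ(x;W)-\nabla_WQ_0(x))^\top\overline W|$ and $|Q(x;W)-\nabla_WQ_0(x)^\top W|$.

For $x\ne0$, let $F(x)$ be the fraction of neurons with $|W_i(0)^\top x|\le\eta\lambda\|x\|_2$, and put $F(0)=0$. Splitting the sum according to whether $\ell_i\le\lambda$,
$$\Gamma(x)\le2\lambda F(x)+\frac{2B^2}\lambda\mathbb 1\{\lambda<R\}.$$
If $\lambda<R$, then $\bar\nu^2/\lambda=\omega$.

Let $\psi_t=\nabla_WQ_t^\top\overline W-V$. Both $F(x)$ and $\psi_0(x)$ are averages of $m/2$ independent terms, and $\psi_0(x)$ is centered. Hence $\mathbb EF(x)^2\le3\lambda^2/m$ and $\mathbb E\psi_0(x)^2\le2\bar\nu^2/m\le2\omega^2$.

By Markov's inequality, for large $C_\delta$ the following holds with probability at least $1-\delta/2$, simultaneously for all such $W$:
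$$\|\psi_0\|_\pi+\|\Gamma\|_\pi\le C_\delta\omega/2\le\kappa\epsilon/2.\tag{12}$$
Fix such an initialization, and let $\tau$ be the first time that $\|W(t)-W(0)\|_2>B$.

### B. Drift and Error Bounds

Let $f_t=Q_t-V$. Write $\Delta_t=\xi_t-U_t$, where
$$\xi_t=r(x_t)+\gamma V(x_t')-V(x_t),\qquad U_t=f_t(x_t)-\gamma f_t(x_t').$$
For any function $f$, stationarity gives
$$2\mathbb E\big[f(x)(f(x)-\gamma f(x'))\big]=\mathbb E\big(f(x)-\gamma f(x')\big)^2+(1-\gamma^2)\|f\|_\pi^2.\tag{13}$$
The variable $\xi_t$ is $\gamma V(x_t')-V(x_t)$ centered given $x_t$. Apply (13) to $V$, and use $r\ge0$, $V\le\bar\nu$ and $\int r\,d\pi=\kappa^2\int V\,d\pi$. This gives
$$\mathbb E\xi_t^2\le2\int Vr\,d\pi\le2\kappa^2\bar\nu^2.$$

By homogeneity, $\nabla_WQ_t^\top(W(t)-\overline W)=f_t-\psi_t$. The projection is nonexpansive and fixes $\overline W$. For $t<\tau$, the conditional drift of $\|W(t)-\overline W\|_2^2$ is therefore at most
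$$-2\alpha\mathbb E_t\big[U_t(f_t-\psi_t)(x_t)\big]+2\alpha^2\mathbb E_t[U_t^2+\xi_t^2].$$
Now use (13), $2U_t\psi_t\le U_t^2/2+2\psi_t^2$, $\alpha\le1/4$ and (12). The drift is at most
$$-\alpha\kappa^2\|f_t\|_\pi^2+2\alpha\|\psi_t\|_\pi^2+4\alpha^2\kappa^2\bar\nu^2\le\alpha\kappa^2\big(5\epsilon^2-\|f_t\|_\pi^2\big).$$

We have $\|W(0)-\overline W\|_2^2\le\bar\nu^2\le\alpha\kappa^2\epsilon^2T\le2\bar\nu^2$. Summing up to $T\wedge\tau$ gives
$$\mathbb E\|W(T\wedge\tau)-\overline W\|_2^2\le11\bar\nu^2,\qquad\frac1T\mathbb E\sum_{t<T\wedge\tau}\|f_t\|_\pi^2\le6\epsilon^2.$$
The first bound implies $\mathbb P(\tau\le T)\le\delta/2$. Let $\mathcal E$ be the event that (12) holds and $\tau>T$. On $\mathcal E$, comparing each network with its linearization gives $\|\overline Q_T-\frac1T\sum_{t<T}Q_t\|_\pi\le\epsilon$. The expected error on $\mathcal E$ is thus at most $(\sqrt6+1)\epsilon\le4\epsilon$. ∎

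## Appendix C: Proof of Theorem 2

For $w\sim\mathcal N(0,I_2)$, choose $h>0$ so that $\mathbb P(w_1<0\le w_1+hw_2)=8\kappa\epsilon/(\gamma\bar\nu)$. Then $h=\Theta(\kappa\epsilon/\bar\nu)$. The states are
$$x^0=\tfrac{1+\kappa}2(1,0),\qquad x^\pm=\tfrac{1-\kappa}2(1,\pm h).$$
They are visited independently with probabilities $1/2,1/4,1/4$. The reward is always $\kappa^2\epsilon$, so $V\equiv\epsilon$. Direct substitution verifies Assumption 2 with
$$v(w)=\Big(\frac{4\epsilon}{1+\kappa}+\frac{\bar\nu}2\mathbb 1\{w_1<0\},\ 0\Big).$$

Below, $o(\cdot)$ refers to $c\to0$, uniformly in all other parameters. Write $W_i=(b_i,g_i)$ and $(Z_t,\theta_t)=\alpha\sum_{s<t}\Delta_sx_s$. Since $R\le\sqrt m$, we have $|g_i(t)|\le G_i:=|g_i(0)|+1$. Define
$$\mathcal I=\{i:|b_i(0)|\le hG_i+10\eta\epsilon\},\qquad S=\eta\sum_{i\in\mathcal I}G_i,$$
and let $\mu$ be the fraction of neurons that lie outside $\mathcal I$ and have $b_i(0)>0$.

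The width restriction gives $\mathbb ES=O(\sqrt mh+\epsilon)=o(\bar\nu)$. Also $\mathbb E|\mathcal I|=o(m)$. So with probability at least $0.95$, we have $S=o(\bar\nu)$, $|\mathcal I|=o(m)$ and $\mu\ge1/4$.

Stop when $|Z_t|>8\epsilon$ or $|\theta_t|>\bar\nu/4$. Before then, the neurons outside $\mathcal I$ keep their activations and are not projected. Claim 1 gives $|b_i(t)-b_i(0)|\le2hG_i+32\eta\epsilon$ for every $i$. With $U_t=Q_t((1,0))$, it follows that
$$U_t=\mu Z_t+o(\epsilon),\qquad Q_t((1,\pm h))=U_t\pm\mu h\theta_t+o(\kappa\epsilon).\tag{14}$$
Hence $Q_t=U_t/2+O(\kappa\epsilon)$ on the three states, and $\Delta_t=O(\kappa\epsilon)$.

The first coordinate of $x_t$ is $\frac12\pm\frac\kappa2$, and $x_t'$ is independent of $x_t$. Therefore
$$\begin{aligned}\mathbb E_t[Z_{t+1}-Z_t]&=\frac{\alpha\kappa^2}2\Big(\epsilon-\int Q_t\,d\pi\Big)-\frac{\alpha\kappa}4\Big(Q_t(x^0)-\frac{Q_t(x^+)+Q_t(x^-)}2\Big)\\&=\frac{\alpha\kappa^2}2\big(\epsilon-\mu Z_t+o(\epsilon)\big),\\ \mathbb E_t[\theta_{t+1}-\theta_t]&=-\frac{\alpha(1-\kappa)^2h^2}8\big(\mu\theta_t+o(\bar\nu)\big).\end{aligned}$$

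Apply Claim 2 with $\ell=\log(100T)$. Both remainders are $O(\epsilon\sqrt{\alpha\ell})=o(\epsilon)$. So with probability at least $0.95$,
$$-o(\epsilon)\le\mu Z_t\le\epsilon+o(\epsilon),\qquad\theta_t=o(\bar\nu)$$
for all $t\le T$ up to and including the stopping time. The process therefore does not stop by time $T$.

By (14), $\int Q_t\,d\pi\le\epsilon/2+o(\epsilon)$. The same holds for $\overline Q_T$, because (14) also applies to the averaged weights. Since $V\equiv\epsilon$, each error is at least $\epsilon/3$. ∎

## Appendix D: Bias Coordinate and Ergodicity

Both lower bounds persist under the remaining conventions of [1], with an arbitrarily small loss in error and probability. Fix $m,R,\alpha,T$.

**Bias coordinate.** The bounds of [1] are uniform in the value $\iota\in(0,1)$ of the bias coordinate. Append it to every state, and let $\iota\to0$.

Consider the joint law of the initialization, the samples, and the activation indicators of all neurons on all states up to time $T$. These laws are tight, so they converge along a subsequence. The weights are continuous functions of these variables and of $\iota$.

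In the limit, each sample is independent of the initialization, the earlier samples, and the current and earlier indicators. The limit is thus the original algorithm, with some predictable choice of the ReLU derivative in $\{0,1\}$ at zero. Our proofs hold for every such choice. The portmanteau theorem then transfers the lower bounds to some $\iota>0$.

Assumption 2 is preserved. In Theorem 3, $V$ remains linear. In Theorem 2, the two coefficients of $v$ solve a nonsingular linear system, which changes continuously with $\iota$.

**Ergodicity.** The chain in Theorem 2 is already ergodic. In Theorem 3, replace $P(x,\cdot)$ by $(1-\xi)P(x,\cdot)+\xi\pi$ for a small $\xi>0$. The new chain is ergodic with the same $\pi$. Its first $T$ samples can be coupled to agree with the old ones with probability at least $1-\xi T$.

The new value function is $\frac{1-\gamma}{1-\gamma+\gamma\xi}V$ plus a constant that vanishes as $\xi\to0$. It is linear in $(x,\iota)$, and it satisfies Assumption 2 for small enough $\xi$. ∎
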